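\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}

\title{A short proof of the PAC-Bayesian oracle inequality for time series prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of an oracle inequality for time series}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Alquier and Li proved an oracle inequality for the Gibbs estimator, valid for
weakly dependent time series and convex Lipschitz losses. We give a short proof
that starts from the assumptions and uses no external concentration inequality.
An identity between the empirical and the population Gibbs measures replaces
Kullback duality, the bounds uniform over posteriors, and the union bound. The
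argument also halves the complexity term.
\end{abstract}

\section{Introduction}

A forecaster who does not trust any parametric model can still ask to predict
almost as well as the best member of a given family. Alquier and Li
\cite[Theorem~1]{AL} showed that the Gibbs estimator achieves this for bounded,
weakly dependent series and any convex Lipschitz loss, including the quantile
losses of \cite{KB}. Their theorem builds on \cite{AW} and is developed further
in \cite{ALW}.

Its proof follows the PAC-Bayesian approach of \cite{Catoni}. Rio's inequality
\cite{Rio}, quoted without proof, controls the empirical risk of one predictor.
The duality formula for the Kullback divergence turns this into two deviation
bounds, each uniform over all probability measures on the parameters. A union
bound joins them. Finally, one uses the fact that the Gibbs measure minimizes a
penalized empirical risk. This two-sided scheme remains the usual one, see
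\cite{ARC,Alquier} and, very recently, \cite[Appendix~B]{Mao}.

Another approach works with the Gibbs density itself. In posterior
concentration, the numerator and the denominator of this density are bounded
separately, as in \cite{SM}. Closest to this note is Maurer
\cite[Theorem~3.1]{Maurer25}, who cancels the density inside an exponential
moment, see also \cite{RKSS}. This bounds the generalization gap of one draw
from the Gibbs measure in terms of the random normalizing constant.

Here we observe that the exponential moment of the excess risk under the Gibbs
measure is \emph{exactly} a ratio of two averages of the same function, taken
under two measures that do not depend on the data. The inequalities of Jensen,
Cauchy--Schwarz and Markov then give the theorem in a few lines. Only one lemma
is needed, a Laplace transform bound for a fixed predictor, and we prove it in
full.

Several ingredients are borrowed. The population Gibbs measure and its
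normalizing constant appear in \cite{Catoni,Zhang,AW}. Combining two dependent
exponential bounds at half the rate is a known device, see
\cite[Proposition~10]{MGG} and \cite{Maurer24}. The statement of our lemma is
\cite[Lemma~2]{AL}, a case of Rio's inequality, and we prove it by the classical
martingale method \cite{Hoeffding,Azuma,McDiarmid}. The contribution is the
direct passage from this lemma to the oracle inequality, and the short complete
proof that results.

Sections~\ref{sec:context} and~\ref{sec:gibbs} set up the problem and the
estimator. The theorem is stated in Section~\ref{sec:results} and specialized to
quantiles in Section~\ref{sec:appli}. Section~\ref{sec:conclusion} compares the
two arguments, and Section~\ref{sec:proofs} contains the proofs.

\section{The context}
\label{sec:context}

The setting is that of \cite{AL}. The data $X_1,\ldots,X_n$ come from a
stationary process $(X_t)_{t\in\mathbb{Z}}$ in $\mathbb{R}^p$, which carries the
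Euclidean norm $\|\cdot\|$. For two tuples of vectors of the same length, we
write
$$ d(x,y)=\sum_j\|x_j-y_j\|. $$
The predictors are functions $f_\theta:(\mathbb{R}^p)^k\to\mathbb{R}^p$, with
$k<n$, that depend linearly on a parameter $\theta\in\Theta$. Their errors are
measured by a loss $\ell$.

\medskip
\noindent{\bf Assumption LipLoss}: $\ell(x,x')=g(x-x')$, where $g$ is
nonnegative, convex and $K$-Lipschitz, and vanishes at $0$.

\begin{dfn}
The risk of $\theta$ is
$R(\theta)=\E\,\ell(f_\theta(X_{t-1},\ldots,X_{t-k}),X_t)$, for any $t$.
\end{dfn}

\section{Gibbs estimator}
\label{sec:gibbs}

Equip $\Theta$ with a $\sigma$-algebra for which $(\theta,x)\mapsto f_\theta(x)$
is measurable. Write $\mathcal{M}_+^1(\Theta)$ for the probability measures on
$\Theta$, and fix a prior $\pi$ among them.

\begin{dfn}[Gibbs estimator]
The empirical risk is
$$ r_n(\theta)=\frac1{n-k}\sum_{i=k+1}^n
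\ell(f_\theta(X_{i-1},\ldots,X_{i-k}),X_i). $$
For $\lambda>0$, the Gibbs measure and the Gibbs estimator are
$$ \hat\rho_\lambda({\rm d}\theta)=
\frac{e^{-\lambda r_n(\theta)}\pi({\rm d}\theta)}{\int e^{-\lambda r_n}\dd\pi},
\qquad
\hat\theta_\lambda=\int\theta\,\hat\rho_\lambda({\rm d}\theta). $$
\end{dfn}
As in \cite{AL}, this mean is assumed to exist. The associated predictor is, by
linearity,
$f_{\hat\theta_\lambda}(x)=\int f_\theta(x)\hat\rho_\lambda({\rm d}\theta)$.
We shall compare $\hat\rho_\lambda$ with its deterministic counterpart.

\begin{dfn}
The free energy and the population Gibbs measure are
$$ F_\lambda=-\frac1\lambda\log\int e^{-\lambda R}\dd\pi,
\qquad
\rho_\lambda({\rm d}\theta)=e^{\lambda(F_\lambda-R(\theta))}\pi({\rm d}\theta). $$
\end{dfn}

\section{Theoretical results}
\label{sec:results}

Two more assumptions from \cite{AL} are needed, one on the process and one on
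the predictors.

\medskip
\noindent{\bf Assumption WeakDep}: there are finite constants $\mathcal{B}$ and
$\mathcal{C}$ such that $\|X_0\|\le\mathcal{B}$ almost surely and
$$ \Bigl|\E\bigl[\varphi(X_{j_1},\ldots,X_{j_q})\mid X_t,\,t\le i\bigr]
-\E\,\varphi(X_{j_1},\ldots,X_{j_q})\Bigr|\le\mathcal{C}\quad\text{a.s.} $$
whenever $q\ge1$, $i<j_1<\cdots<j_q$, and the real function $\varphi$ is
$1$-Lipschitz for $d$. In the notation of \cite{AL}, the second condition says
that $\theta_{\infty,q}(1)\le\mathcal{C}$ for all $q$.

\medskip
\noindent{\bf Assumption Lip}: there is $L>0$ such that each $\theta\in\Theta$
admits weights $a_j(\theta)\ge0$ with $\sum_{j=1}^k a_j(\theta)\le L$ and
$$ \|f_\theta(x)-f_\theta(y)\|\le\sum_{j=1}^k a_j(\theta)\|x_j-y_j\|
\quad\text{for all }x,y\in(\mathbb{R}^p)^k. $$

Under these assumptions $0\le R<\infty$ on $\Theta$, so $F_\lambda$ is finite and
$\rho_\lambda$ is a probability measure. Put
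$$ \kappa=\frac{K(1+L)(\mathcal{B}+\mathcal{C})}{\sqrt2},
\qquad v=\frac{\kappa^2}{n\left(1-\frac kn\right)^2}. $$
The Kullback divergence $\mathcal{K}(\rho,\pi)\ge0$ equals
$\int\log({\rm d}\rho/{\rm d}\pi)\dd\rho$ when $\rho\ll\pi$, and is infinite
otherwise.

\begin{thm}[PAC-Bayesian oracle inequality]
\label{thm:main}
Suppose that {\bf LipLoss}, {\bf WeakDep} and {\bf Lip} hold, and let
$\lambda,\varepsilon>0$. With probability at least $1-\varepsilon$,
\begin{align}
R(\hat\theta_\lambda)
&\le F_\lambda+2\lambda v+\frac{2\log(1/\varepsilon)}{\lambda}
\label{eq:free}\\
&\le\inf_{\rho\in\mathcal{M}_+^1(\Theta)}\left[\int R\dd\rho
+\frac{2\lambda\kappa^2}{n\left(1-\frac kn\right)^2}
+\frac{\mathcal{K}(\rho,\pi)+2\log(1/\varepsilon)}{\lambda}\right].
\label{eq:oracle}
\end{align}
\end{thm}

Theorem~1 of \cite{AL} is \eqref{eq:oracle} with the larger numerator
$2\mathcal{K}(\rho,\pi)+2\log(2/\varepsilon)$ in the last fraction, so it follows
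at once.

\begin{rmk}
In \cite{AL} boundedness is written $\|X_0\|_\infty\le\mathcal{B}$. This stands
for the essential supremum of the Euclidean norm, as \cite{ALW} makes explicit.
With a coordinatewise bound the statement would fail for large $p$. Indeed, let
$X_t=\xi_t(1,\ldots,1)$ with iid signs $\xi_t$ of mean $1/3$. Take
$f_\theta=\theta(1,\ldots,1)$, $g=\|\cdot\|$, $n=2$, $k=1$, and $\pi$ uniform on
$\{-1,1\}$. With probability $1/3$ we have $\hat\theta_\lambda<0$, and then
$R(\hat\theta_\lambda)-R(1)\ge\sqrt p/3$. The remainder for $\rho=\delta_1$ would
not depend on $p$.
\end{rmk}

\section{Application to quantile prediction}
\label{sec:appli}

Take $p=1$ and the loss $g(u)=\max\{(1-\tau)u,-\tau u\}$, which targets the
quantile of order $\tau\in(0,1)$ and satisfies {\bf LipLoss} with $K=1$. Assume
{\bf WeakDep} and {\bf Lip}, and let $\pi$ be uniform on $N$ parameters
$\theta_1,\ldots,\theta_N$. Keeping one term of the sum that defines $F_\lambda$
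gives $F_\lambda\le\min_jR(\theta_j)+(\log N)/\lambda$. For $\varepsilon\in(0,1)$
and $\lambda=\sqrt{\log(N/\varepsilon^2)/(2v)}$, Inequality~\eqref{eq:free}
yields
$$ R(\hat\theta_\lambda)\le\min_jR(\theta_j)
+\frac{2(1+L)(\mathcal{B}+\mathcal{C})}{1-k/n}
\sqrt{\frac{\log(N/\varepsilon^2)}{n}} $$
with probability at least $1-\varepsilon$. The bound of \cite{AL}, applied to
point masses and optimized in $\lambda$, has $4N^2$ in place of $N$.

\section{Conclusion}
\label{sec:conclusion}

The proof in \cite{AL} rests on four lemmas, two of which are imported. The
proof below has one lemma and imports none. It takes no supremum over posteriors
and uses no union bound. It needs neither the divergence of a random measure nor
the optimality of $\hat\rho_\lambda$. The Kullback divergence enters only in the
last line, through Jensen's inequality for deterministic quantities. The longer
route keeps one advantage: it also yields empirical bounds for arbitrary
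data-dependent posteriors \cite[Lemma~4]{AL}. The oracle inequality does not
require them.

\section{Proofs}
\label{sec:proofs}

Throughout, $\Delta(\theta)=R(\theta)-r_n(\theta)$.

\subsection{A preliminary lemma}

\begin{lemma}
\label{lem:laplace}
Under the assumptions of Theorem~\ref{thm:main},
$\E\,e^{t\Delta(\theta)}\le e^{vt^2}$ for all $\theta\in\Theta$ and all
$t\in\mathbb{R}$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:laplace}.}
Put $b=K(1+L)/(n-k)$ and $c=b(\mathcal{B}+\mathcal{C})$, so that $v=nc^2/2$. We
may suppose $c>0$, since otherwise $\Delta(\theta)=0$ a.s. Write
$r_n(\theta)=h(X_1,\ldots,X_n)$. By {\bf LipLoss} and {\bf Lip},
$$ |h(x)-h(y)|\le\frac K{n-k}\sum_{i=k+1}^n
\Bigl(\|x_i-y_i\|+\sum_{j=1}^ka_j(\theta)\|x_{i-j}-y_{i-j}\|\Bigr)
\le b\,d(x,y). $$
Let $\E_i$ denote expectation given $X_1,\ldots,X_i$. The martingale
$M_i=\E_i\,r_n(\theta)$ goes from $M_0=R(\theta)$ to $M_n=r_n(\theta)$.

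Fix $1\le i\le n$. Let $U=(X_1,\ldots,X_{i-1})$ and $V=(X_{i+1},\ldots,X_n)$,
either of which may be empty, and set $H(u)=\E\,h(u,0,V)$. For each
deterministic $u$, almost surely,
\begin{align*}
|M_i-H(U)|
&\le|M_i-\E_ih(u,0,V)|+|\E_ih(u,0,V)-H(u)|+|H(u)-H(U)|\\
&\le b\bigl(d(U,u)+\mathcal{B}\bigr)+b\,\mathcal{C}+b\,d(U,u).
\end{align*}
The middle term is bounded by {\bf WeakDep} and the tower property, and the other
two by the Lipschitz property of $h$. Taking the infimum over the countably many
$u$ with rational coordinates gives $|M_i-H(U)|\le c$ a.s.

Thus $Y=(M_i-H(U))/c$ and $m=\E_{i-1}Y$ lie in $[-1,1]$. Since $H(U)$ is known at
time $i-1$, we have $M_i-M_{i-1}=c(Y-m)$. For every real $s$,
$$ \E_{i-1}\,e^{sY}\le\cosh s+m\sinh s\le e^{sm+s^2/2}. $$
The first inequality is the convexity of $y\mapsto e^{sy}$ on $[-1,1]$. The
second holds because $\psi(s)=\log(\cosh s+m\sinh s)$ satisfies $\psi(0)=0$,
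$\psi'(0)=m$ and $\psi''=1-(\psi')^2\le1$. With $s=-ct$ we get
$\E_{i-1}\,e^{t(M_{i-1}-M_i)}\le e^{c^2t^2/2}$. Applying this for
$i=n,\ldots,1$ gives $\E\,e^{t(M_0-M_n)}\le e^{nc^2t^2/2}=e^{vt^2}$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Since $g$ is convex and
$f_{\hat\theta_\lambda}=\int f_\theta\,\hat\rho_\lambda({\rm d}\theta)$, we have
$R(\hat\theta_\lambda)\le\int R\dd\hat\rho_\lambda$. Hence
$$
e^{\lambda(R(\hat\theta_\lambda)-F_\lambda)}
\le\int e^{\lambda(R-F_\lambda)}\dd\hat\rho_\lambda
=\frac{\int e^{\lambda\Delta}\dd\pi}{\int e^{\lambda\Delta}\dd\rho_\lambda}
\le\int e^{\lambda\Delta}\dd\pi\int e^{-\lambda\Delta}\dd\rho_\lambda .
$$
The two inequalities are Jensen's, for $e^x$ and for $1/x$. The equality is the
definition of $\hat\rho_\lambda$, because
$\int e^{\lambda\Delta}\dd\rho_\lambda
=e^{\lambda F_\lambda}\int e^{-\lambda r_n}\dd\pi$.

Neither $\pi$ nor $\rho_\lambda$ depends on the data. By Tonelli's theorem and
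Lemma~\ref{lem:laplace}, each of the two factors on the right therefore has
expectation at most $e^{v\lambda^2}$. Take square roots and apply the
Cauchy--Schwarz inequality:
$$ \E\,e^{\frac\lambda2(R(\hat\theta_\lambda)-F_\lambda)}\le e^{v\lambda^2}. $$
By Markov's inequality,
$\frac\lambda2(R(\hat\theta_\lambda)-F_\lambda)\le v\lambda^2+\log(1/\varepsilon)$
with probability at least $1-\varepsilon$. This is \eqref{eq:free}.

For \eqref{eq:oracle}, it is enough to consider $\rho$ with $\int R\dd\rho$ and
$\mathcal{K}(\rho,\pi)$ finite. Put $w={\rm d}\rho/{\rm d}\pi$. By Jensen's
inequality,
$$ -\lambda F_\lambda\ge\log\int_{\{w>0\}}\frac{e^{-\lambda R}}{w}\dd\rho
\ge-\lambda\int R\dd\rho-\mathcal{K}(\rho,\pi). $$
So $F_\lambda\le\int R\dd\rho+\mathcal{K}(\rho,\pi)/\lambda$, as required.
\hfill$\blacksquare$

\end{document}
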